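\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}{\operatorname{\overline{av}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{On the Closed-loop Convergence of Agents\\ Sharing Unit-demand Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that request indivisible resources at random, in response to signals from integral controllers. Alam, Shorten, Wirth and Yu proved that the average allocations converge when the signals are constant and the costs are admissible. They left open both the closed loop and the rate. We show that the closed-loop answer depends on how the request probabilities are kept in $[0,1]$. Suppose that the broadcast signals are capped at levels no lower than the optimal multipliers, and that an agent whose probability could still exceed one reduces its sensitivity. Then the averages converge almost surely to the social optimum, for all constant gains, any number of resources, and all strictly convex, increasing, continuously differentiable costs. If instead each agent truncates its probability, as in the original algorithm, convergence to an interior optimum with unequal shares has probability zero. For smooth, strongly convex, admissible costs, integer capacities and a small gain $\tau$, that algorithm still converges, to a point at distance $e^{-\Theta(1/\tau)}$ from such an optimum. Under curvature and nondegeneracy conditions, both schemes approach their limits at the exact order $\sqrt{\log\log k/k}$.
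\end{abstract}

\section{Introduction}

A city that operates parking spaces or charging points must share indivisible goods among users whose costs it does not know. One inexpensive method is to broadcast a signal, let each user make a random request, and correct the signal by the observed excess demand. Such a correction is designed to regulate the total demand. It is harder to say what each individual user receives in the long run, and whether these shares minimize the total cost.

We start from the scheme of Alam, Shorten, Wirth and Yu \cite{Alam2018}, which extends the parking algorithm of \cite{Griggs2016} to several resources. Their convergence theorems hold the signals constant, so the controllers are switched off and the limit need not meet the capacities. The theorems also require \emph{admissible} costs, whose derivatives are comparable to the allocation; a positive marginal cost at zero is thereby excluded. Convergence with the controllers running, and the rate of convergence, are posed in \cite{Alam2018} as open problems. The subsequent papers \cite{Alam2020,Alam2022} support closed-loop convergence by simulation, the second with gains of order $1/k$. A related scheme is analyzed in \cite{Alam2023} by multi-time-scale stochastic approximation, a method based on vanishing step sizes; we could not consult the full text of that paper. For divisible resources under additive-increase multiplicative-decrease dynamics, almost sure optimality is proved in \cite{Wirth2019}. On the negative side, integral action can destroy the unique ergodicity of an ensemble \cite{Fioravanti2019}. We know of no convergence theorem for the constant-gain loop of \cite{Alam2018}.

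The closed loop raises an issue that a constant signal does not. The controller state fluctuates, so the nominal request probabilities can leave $[0,1]$. In the experiments of \cite{Alam2018}, each agent truncates its own probability. Alternatively, the control unit can cap the signal that it broadcasts. These two choices lead to different limits.

Our main result, Theorem~\ref{t:cap}, concerns the capped scheme. If the caps are at least the optimal multipliers, the averages converge almost surely to the optimum, for all constant gains and all strictly convex, increasing $C^1$ costs. An agent keeps the rule of \cite{Alam2018} whenever that rule gives a probability for every capped signal, and flattens its response otherwise. The constant-signal theorems of \cite{Alam2018} are a special case. Theorem~\ref{t:rate} gives the rate at a nondegenerate interior optimum. For the truncated scheme, Theorem~\ref{t:neg} shows that no constant gain yields convergence to an interior optimum with unequal shares. Theorem~\ref{t:trunc} shows that, for regular admissible costs, integer capacities and small gains, this scheme nevertheless converges, and it bounds the bias above and below by exponentials in the inverse gain. The constants in these bounds do not depend on the number of agents.

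Several of our tools are classical. The analysis of the capped scheme combines exact penalties \cite{Zangwill1967} with limit paths of the kind used in \cite{Benaim2005,Stolyar2005}, and it treats the boundary by a growth argument familiar from urn models \cite{Pemantle2007}. For the truncated scheme we use the Poisson equation as in \cite{Benveniste1990}, the perturbation identity of \cite{Schweitzer1968}, and a Lyapunov function derived from a Zames--Falb multiplier \cite{Zames1968,Lessard2016}.

\section{Preliminaries}\label{s:pre}

There are $n$ agents, indexed by $i$, and $m$ resources, indexed by $j$, with capacities $C^j\in(0,n)$. For $k\ge1$, the variable $\xi_i^j(k)\in\{0,1\}$ records whether agent $i$ takes resource $j$ at time $k$. The initial value $\xi_i^j(0)\in(0,1]$ is deterministic. Given the history $\mathcal F_k$ up to time $k$, the $\xi_i^j(k+1)$ are independent Bernoulli variables with parameters $\sigma_i^j(k)$. The average allocations $y(k)\triangleq\frac1{k+1}\sum_{\ell=0}^k\xi(\ell)$ satisfy
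\begin{equation}\label{e:y}
y(k+1)=y(k)+\frac{\xi(k+1)-y(k)}{k+2}.
\end{equation}
We write $y_i=(y_i^1,\dots,y_i^m)$, $Y^j=\sum_iy_i^j$ and $S^j(k)=\sum_i\xi_i^j(k)$. The controller for resource $j$ has a constant gain $\tau^j>0$ and an arbitrary deterministic initial state. As in \cite{Alam2018},
\begin{equation}\label{e:Om}
\Omega^j(k+1)\triangleq\Omega^j(k)-\tau^j\big(S^j(k)-C^j\big)
=\Omega^j(0)+\tau^j(k+1)\big(C^j-Y^j(k)\big).
\end{equation}

Throughout, each cost $g_i:[0,1]^m\to\R$ is continuously differentiable, strictly convex and increasing in each variable. Hence $\nabla_jg_i(z)>0$ whenever $z^j>0$, and for such $z$ we put
\[
v_i^j(z)\triangleq z^j/\nabla_jg_i(z).
\]
The nominal rule of \cite{Alam2018} is $\sigma_i^j=\Omega^jv_i^j(y_i)$. Costs and constant signals are called admissible there if all the functions $\Omega^jv_i^j$ take their values in a compact subinterval of $(0,1)$.

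We denote the Euclidean norm by $|\cdot|$, the $\ell^1$ norm by $|\cdot|_1$, and the projection of a real number $x$ onto $[a,b]$ by $[x]_a^b$.

\subsection{Optimality conditions}

Let $G(y)\triangleq\sum_ig_i(y_i)$ and $\mathcal A\triangleq\{y\in\R^{nm}:Y^j=C^j\text{ for all }j\}$. The \emph{social optimum} $y^*$ is the unique minimizer of $G$ on $\mathcal A\cap[0,1]^{nm}$. By the Karush--Kuhn--Tucker conditions, there are multipliers $\Omega^{*j}>0$ such that
\begin{equation}\label{e:kkt}
\nabla_jg_i(y_i^*)\ge\Omega^{*j}\ \text{ if }y_i^{*j}<1,\qquad
\nabla_jg_i(y_i^*)\le\Omega^{*j}\ \text{ if }y_i^{*j}>0.
\end{equation}
We call $y^*$ \emph{interior} if it lies in $(0,1)^{nm}$. In that case $\nabla g_i(y_i^*)=\Omega^*$ and $v_i^j(y_i^*)=y_i^{*j}/\Omega^{*j}$.

\subsection{Martingales and rates of convergence}

Put $\varrho_k\triangleq\sqrt{\log\log k/k}$. We use the following standard facts.

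\begin{theorem}[{\cite[Chap.~12]{Williams1991}, \cite{Stout1970}}]\label{t:mart}
Let $M_k$ be a real martingale with uniformly bounded increments and predictable quadratic variation $\langle M\rangle_k$. The following hold almost surely.
\begin{itemize}
\item[(a)] $M_k$ converges if $\langle M\rangle_\infty<\infty$, and $M_k=o(\langle M\rangle_k)$ otherwise.
\item[(b)] $M_k=O(k\varrho_k)$. If $\liminf\langle M\rangle_k/k>0$ almost surely, then $M_k\ne o(k\varrho_k)$.
\item[(c)] $\max_{\ell<k}|M_k-M_\ell|/\sqrt{k-\ell}=O(\sqrt{\log k})$.
\end{itemize}
\end{theorem}

Part (c) is Azuma's inequality combined with the Borel--Cantelli lemma.

\begin{definition}[Exponent]
We say that $y(k)\to\hat y$ \emph{with exponent} $\gamma>0$ if $|y(k)-\hat y|=O(k^{-r})$ for every $r<\min\{\gamma,1/2\}$ and, when $\gamma>1/2$, also $|y(k)-\hat y|=O(\varrho_k)$. The implied constants may be random.
\end{definition}

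For $\gamma>1/2$, the order $\varrho_k$ is exact if in addition
\begin{equation}\label{e:low}
\limsup_{k\to\infty}|y(k)-\hat y|/\varrho_k>0.
\end{equation}

\begin{lemma}[Rates from accumulated errors]\label{l:rate}
Let $U\subset[0,1]^{nm}$ be compact, and let $F:U\to\mathcal A$ be Lipschitz with a fixed point $\hat y$. Suppose that, for some inner product and some $\gamma>0$,
\[
\langle z-\hat y,F(z)-z\rangle_*\le-\gamma\|z-\hat y\|_*^2\qquad\text{for }z\in U\cap\mathcal A.
\]
Consider a trajectory of \eqref{e:y} whose limit points lie in the interior of $U$. For a large $k_0$, put $R(k)\triangleq\sum_{\ell=k_0}^{k-1}\big(\xi(\ell+1)-F(y(\ell))\big)$. If $R(k)=O(k\varrho_k)$, then $y(k)\to\hat y$ with exponent $\gamma$. If $R(k)\ne o(k\varrho_k)$, then \eqref{e:low} holds.
\end{lemma}

\begin{proof}
Define $z(k)\in\mathcal A$ by $(k+1)z(k)=(k_0+1)\hat y+\sum_{\ell=k_0}^{k-1}F(y(\ell))$. Then $(k+1)(y(k)-z(k))=R(k)+O(1)$. If $R(k)=O(k\varrho_k)$, then eventually $z(k)\in U$, and
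\[
z(k+1)=z(k)+\frac{F(z(k))-z(k)+O(\varrho_k)}{k+2}.
\]
For any $0<\gamma'<\gamma$, the numbers $a_k=\|z(k)-\hat y\|_*$ therefore satisfy $a_{k+1}\le(1-\gamma'/k)a_k+O(\varrho_k/k)$ for large $k$. Hence $a_k=O\big(k^{-\gamma'}\sum_{3\le\ell\le k}\ell^{\gamma'-1}\varrho_\ell\big)$, which proves the first claim. If \eqref{e:low} fails, then $y(k)-\hat y$ is $o(\varrho_k)$. So is $z(k)-\hat y$, because $F$ is Lipschitz, and thus $R(k)=o(k\varrho_k)$.
\end{proof}

The maps $F$ that we need arise as follows. Let $y^*$ be interior, let $U_\rho\triangleq\{y:\max_i|y_i-y_i^*|\le\rho\}\subset(0,1)^{nm}$, and let $\kappa_i^j=\kappa_i^j(y_i)$ be positive weights. Define
\begin{equation}\label{e:p}
\lambda^j(y)\triangleq\frac{C^j-Y^j+\sum_i\kappa_i^j\nabla_jg_i(y_i)}{\sum_i\kappa_i^j},\qquad
p_i^j(y)\triangleq y_i^j+\kappa_i^j\big(\lambda^j(y)-\nabla_jg_i(y_i)\big).
\end{equation}
Then $p(y)\in\mathcal A$, $\lambda(y^*)=\Omega^*$ and $p(y^*)=y^*$. Put $\|x\|_*^2\triangleq\sum_{i,j}(x_i^j)^2/\kappa_i^j(y_i^*)$. Let $\gamma(\rho)$ be the largest number such that
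\begin{equation}\label{e:gam}
\langle y-y',\nabla G(y)-\nabla G(y')\rangle\ge\gamma(\rho)\|y-y'\|_*^2\qquad\text{for }y,y'\in U_\rho.
\end{equation}

\begin{lemma}[Local contraction]\label{l:con}
Suppose that on $U_\rho$ the quantities $\kappa_i^j$, $1/\kappa_i^j$, $|\nabla g_i|$ and the Lipschitz constants of $\kappa_i^j$ and $\nabla g_i$ are at most $L$. Then there is $K=K(L,m)$ such that, for $y,y'\in U_\rho\cap\mathcal A$,
\[
\big\langle y-y',(p(y)-y)-(p(y')-y')\big\rangle_*\le-\big(\gamma(\rho)-K\rho\big)\|y-y'\|_*^2.
\]
\end{lemma}

\begin{proof}
Dividing the numerator and denominator in \eqref{e:p} by $n$ shows that $|\lambda(y)-\lambda(y')|\le\frac Kn\sum_i|y_i-y_i'|$. Thus the vector $e(y)$ with entries $\lambda^j(y)-\nabla_jg_i(y_i)$ is $K$-Lipschitz, and its entries are at most $K\rho$ in modulus. With entrywise products,
\[
p(y)-y=\kappa(y^*)e(y)+\big(\kappa(y)-\kappa(y^*)\big)e(y).
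\]
The second term is $K\rho$-Lipschitz. The first contributes $\langle y-y',e(y)-e(y')\rangle$. The terms containing $\lambda$ vanish because $y,y'\in\mathcal A$, and \eqref{e:gam} bounds the rest.
\end{proof}

\section{Allocating unit-demand resources through capped feedback signals}\label{s:cap}

In this section the control unit runs \eqref{e:Om} unchanged, but it limits the value that it broadcasts.

\begin{definition}[Capped scheme]\label{d:cap}
Fix caps $B^j>0$. The control unit broadcasts $\omega^j(k)\triangleq[\Omega^j(k)]_0^{B^j}$. Agent $i$, with $z=y_i(k)$, uses
\begin{equation}\label{e:cap}
\sigma_i^j(k)\triangleq z^j+\kappa_i^j(z)\big(\omega^j(k)-\nabla_jg_i(z)\big),\qquad
\frac1{\kappa_i^j(z)}\triangleq\max\Big\{\frac{\nabla_jg_i(z)}{z^j},\frac{B^j-\nabla_jg_i(z)}{1-z^j}\Big\}.
\end{equation}
The initial value $\xi_i^j(0)$ is any number in $(0,1)$. If
\begin{equation}\label{e:orig}
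B^jz^j\le\nabla_jg_i(z)\qquad\text{for all }z\in[0,1]^m,
\end{equation}
we also allow the initial value $\xi_i^j(0)=1$ of \cite{Alam2018}, and set $\kappa_i^j=v_i^j$ at $z^j=1$.
\end{definition}

The two terms of the maximum ensure that $\sigma_i^j\ge0$ at $\omega^j=0$ and that $\sigma_i^j\le1$ at $\omega^j=B^j$. Wherever $B^jv_i^j\le1$, and so everywhere under \eqref{e:orig}, we have $\kappa_i^j=v_i^j$. There \eqref{e:cap} is the nominal rule $\sigma_i^j=\omega^jv_i^j$.

\begin{theorem}[Closed-loop convergence of average allocations]\label{t:cap}
For all gains $\tau^j>0$, the averages of the capped scheme converge almost surely to the unique minimizer on $[0,1]^{nm}$ of
\[
W(y)\triangleq G(y)+\sum_jB^j(C^j-Y^j)^+.
\]
This also holds if $C^j=n$ is allowed. If $0<C^j<n$ and $B^j\ge\Omega^{*j}$ for all $j$, the limit is the social optimum $y^*$.
\end{theorem}

\begin{proof}
Call $u\in\prod_j[0,B^j]$ \emph{compatible} with $y$ if $u^j=B^j$ whenever $Y^j<C^j$, and $u^j=0$ whenever $Y^j>C^j$. For such $u$, convexity gives
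\begin{equation}\label{e:sub}
W(y')\ge W(y)+\sum_{i,j}\big(\nabla_jg_i(y_i)-u^j\big)\big({y'}_i^j-y_i^j\big).
\end{equation}
With $y=y^*$ and $u=\Omega^*$, this and \eqref{e:kkt} prove the last assertion. Let $Z$ consist of the minimizers of $W$ on the closed faces of the cube, including the cube itself. By strict convexity, $Z$ is finite.

\emph{Step 1: limit paths.} By Theorem~\ref{t:mart}(a), we may fix an outcome for which $\sum_k(\xi(k+1)-\sigma(k))/(k+2)$ converges. Put $t_k=\sum_{\ell<k}1/(\ell+2)$. Let $\tilde y$ interpolate the points $(t_k,y(k))$ linearly, and let $\tilde\omega=\omega(k)$ on $[t_k,t_{k+1})$. The function $\tilde y$ is Lipschitz and $\tilde\omega$ is bounded. So every sequence $s_r\to\infty$ has a subsequence along which $\tilde y(s_r+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz path $x$, while $\tilde\omega(s_r+\cdot)$ converges weakly in $L^2$ to some $u$.

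Write $X^j=\sum_ix_i^j$. Near a time at which $X^j<C^j$, the last expression in \eqref{e:Om} tends to $+\infty$ with $r$. Near a time at which $X^j>C^j$, it tends to $-\infty$. Hence $u(t)$ is compatible with $x(t)$ for almost every $t$.

Where $0<x_i^j<1$, the coefficients in \eqref{e:cap} are continuous and $\sigma_i^j$ is affine in $\omega^j$. Summing \eqref{e:y} and passing to the limit gives $\dot x_i^j=\kappa_i^j(x_i)(u^j-\nabla_jg_i(x_i))$ there. A Lipschitz function has derivative zero almost everywhere on each level set. Thus $\dot x_i^j=0$ almost everywhere on $\{x_i^j\in\{0,1\}\}$, and $\frac d{dt}B^j(C^j-X^j)^+=-u^j\dot X^j$ almost everywhere. Consequently
\[
\frac d{dt}W(x)=-\sum_{(i,j):\,0<x_i^j<1}\kappa_i^j(x_i)\big(u^j-\nabla_jg_i(x_i)\big)^2\le0
\]
almost everywhere. When this sum vanishes, \eqref{e:sub} shows that $x(t)$ minimizes $W$ on the smallest face containing it. By continuity, if $W(x(\cdot))$ is constant on an interval of positive length, then $x$ lies in $Z$ on that interval.

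\emph{Step 2: convergence.} Suppose that $W(\tilde y(t))$ does not converge. Choose $w<w'$ strictly between its lower and upper limits, with $w\notin W(Z)$. Take the last visit to the level $w$ in each passage from $w$ to $w'$. Since $W\circ\tilde y$ is Lipschitz, this gives $s_r\to\infty$ and $\delta\in(0,1]$ such that $W(\tilde y(s_r))=w$ and $W\circ\tilde y\ge w$ on $[s_r,s_r+\delta]$. A limit path then has $W(x)=w$ on $[0,\delta]$, so $w\in W(Z)$, a contradiction.

Thus $W$ is constant on every limit path, and all limit points of $y(k)$ lie in $Z$. As $Z$ is finite and $y(k+1)-y(k)\to0$, the sequence converges to some $\bar y$.

\emph{Step 3: identification of the limit.} Choose $k_r\to\infty$ such that
\[
\frac1{\log k_r}\sum_{k<k_r}\frac{\omega(k)}{k+1}\longrightarrow u.
\]
By \eqref{e:Om}, $u$ is compatible with $\bar y$. Fix $(i,j)$ and drop these indices. Let $d(k)=\nabla_jg_i(y_i(k))$, with limit $d$. By \eqref{e:sub}, it suffices to show that $d=u$ if $0<\bar y<1$, that $d\ge u$ if $\bar y=0$, and that $d\le u$ if $\bar y=1$.

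By \eqref{e:y}, the partial sums of $\sum_k\kappa(y_i(k))(\omega(k)-d(k))/(k+2)$ are bounded. Hence $d=u$ whenever $\kappa(y_i(k))$ has a finite positive limit. This settles the case $0<\bar y<1$.

Let $\bar y=0$. Then $\beta(k)\triangleq y(k)/\kappa(y_i(k))$ is positive, is at least $d(k)$, and tends to $d$. By \eqref{e:cap},
\[
\frac{\sigma(k)}{y(k)}=1+\frac{\omega(k)-d(k)}{\beta(k)}\ge\frac{\omega(k)}{\beta(k)}.
\]
The count $N(k)=(k+1)y(k)\ge\xi(0)>0$ increases by one at each request. Therefore
\begin{equation}\label{e:harm}
\sum_{k<k_r}\frac{\xi(k+1)}{N(k)}\le\log k_r+O(1).
\end{equation}
The terms of this sum are bounded and nonnegative, so their conditional variances are at most a constant times their conditional means. These means are at least $\omega(k)/((k+1)\beta(k))$. If $d<d'<u$, the means add up to at least $(u/d'-o(1))\log k_r$. By Theorem~\ref{t:mart}(a), the same lower bound holds for the sum itself, outside a null set that does not depend on $(k_r)$. This contradicts \eqref{e:harm}, so $d\ge u$.

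Finally, let $\bar y=1$. If $d>B$ or \eqref{e:orig} holds, then eventually $\kappa=v$, which tends to $1/d$, and so $d=u$. Otherwise $d\le B$ and $\xi(0)<1$. The rule \eqref{e:cap} is invariant under
\[
(\xi,y,\sigma,\omega,d)\mapsto(1-\xi,1-y,1-\sigma,B-\omega,B-d).
\]
The preceding paragraph therefore gives $B-d\ge B-u$.
\end{proof}

\begin{remark}[Constant signals]
Take $C^j=n$ and $\Omega^j(0)=B^j$. Then $\omega^j(k)=B^j$ for all $k$, and $W$ equals $G-\sum_jB^jY^j$ up to a constant. If the costs and $B$ are admissible, then \eqref{e:orig} holds, and the minimizer is the interior point at which $\nabla_jg_i=B^j$. This recovers the single-resource and multi-resource theorems of \cite{Alam2018}, with the initialization used there.
\end{remark}

\begin{remark}[Information]
The control unit still observes only the totals $S^j(k)$. Any upper bound on the marginal costs is a valid cap, and it need be announced only once.
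\end{remark}

\begin{theorem}[Rate of convergence]\label{t:rate}
Let $y^*$ be interior and $B^j>\Omega^{*j}$ for all $j$. Let each $g_i$ be $C^2$ near $y_i^*$, with positive definite Hessian. Let $\gamma$ be the least eigenvalue of the matrices $\operatorname{diag}_j(\kappa_i^j(y_i^*))\,\nabla^2g_i(y_i^*)$, $i=1,\dots,n$. Then, for all gains, the capped scheme satisfies $y(k)\to y^*$ with exponent $\gamma$, almost surely. If $n\ge2$ and $B^jy_i^{*j}\ne\Omega^{*j}$ for some $(i,j)$, then \eqref{e:low} also holds almost surely, with $\hat y=y^*$.
\end{theorem}

\begin{proof}
We have $\gamma(\rho)\to\gamma$ as $\rho\to0$. By Theorem~\ref{t:cap} and Lemma~\ref{l:con}, we may apply Lemma~\ref{l:rate} to $F=p$ on $U_\rho$, with $\rho$ arbitrarily small. It remains to estimate $R(k)$. Fix $j$ and drop it. By \eqref{e:p} and \eqref{e:cap},
\begin{equation}\label{e:dr}
\sigma_i(k)-p_i(y(k))=\kappa_i\big(\omega(k)-\lambda(y(k))\big),\qquad\sum_ip_i=C.
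\end{equation}
Since $\lambda(y(k))\to\Omega^*\in(0,B)$, there are $\delta>0$ and a random $k_0$ with the following property. For $k\ge k_0$, the quantity $\sum_i\sigma_i(k)-C$ is at least $\delta$ if $\Omega(k)\ge B$, and at most $-\delta$ if $\Omega(k)\le0$.

Suppose that $\Omega(s)\ge B$ for $\ell\le s<k$, where $\ell\ge k_0$ is minimal. Then $\Omega(\ell+1)=O(1)$, and Theorem~\ref{t:mart}(c) gives
\[
\Omega(k+1)\le O(1)-\tau\delta(k-\ell)+O\big(\sqrt{(k-\ell)\log k}\big)\le O(\log k).
\]
Excursions below zero are treated in the same way, so $\Omega(k)=O(\log k)$.

Let $w_i(k)=\kappa_i/\sum_l\kappa_l$, evaluated at $y(k)$, and let $\zeta_i=\xi_i(k+1)-\sigma_i(k)$. By \eqref{e:dr} and \eqref{e:Om},
\[
\xi_i(k+1)-p_i(y(k))=\Big(\zeta_i-w_i(k)\sum_l\zeta_l\Big)+\frac{w_i(k)}\tau\big(\Omega(k+1)-\Omega(k+2)\big).
\]
As $w_i(k+1)-w_i(k)=O(1/k)$, summation by parts bounds the partial sums of the last term by $O(\log^2k)$. The first term is a bounded martingale difference. Hence $R(k)=O(k\varrho_k)$.

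The conditional variance of that difference is at least $(1-w_i)^2\sigma_i(1-\sigma_i)$, and $\lim w_i<1$ if $n\ge2$. The time average of $\sigma_i(k)$ tends to $y_i^*\in(0,1)$. If $By_i^*<\Omega^*$, then $\limsup\sigma_i(k)<1$. If $By_i^*>\Omega^*$, then $\kappa_i<v_i$ at $y_i^*$, so $\liminf\sigma_i(k)>0$. In both cases the quadratic variation grows linearly, and Theorem~\ref{t:mart}(b) gives $R(k)\ne o(k\varrho_k)$.
\end{proof}

\section{Allocating a single unit-demand resource with truncated probabilities}\label{s:single}

We now consider the algorithm as it is run in \cite{Alam2018}, with negative probabilities read as zero.

\begin{definition}[Truncated scheme]
The control unit broadcasts $\Omega^j(k)$. The agents start from $\xi_i^j(0)=1$ and use $\sigma_i^j(k)\triangleq[\Omega^j(k)v_i^j(y_i(k))]_0^1$.
\end{definition}

This section studies one loop, so we drop the index $j$. We refer to the numbers $v_i$ as \emph{slopes}. They are allowed to vary with time in the first lemma and are frozen afterwards.

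\begin{lemma}[Range of the signal]\label{l:range}
Suppose that from some time on all slopes are at least $\underline v>0$, and let $I\triangleq[-2n\tau,\,1/\underline v+2n\tau]$.
\begin{itemize}
\item[(a)] The signal eventually enters $I$ and stays there.
\item[(b)] Fix $t>0$ and put $\delta=\min\{\tau C,t\}/2$. Call the time $k$ \emph{low} if $\Omega(k)\le t-\delta$, and \emph{high} otherwise. Call it a \emph{relay step} if it is low and $S(k+1)=0$, or high and $S(k+1)=n$. Put $L=|I|/(\tau\min\{C,n-C\})$ and $T=2\lceil L\rceil+1$. Once the signal stays in $I$, any $T$ consecutive relay steps include a low time $k$ followed by a high time. For this $k$ we have $\Omega(k+2)>t+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The signal moves by at most $n\tau$ per step. If $\Omega(k+2)$ lies above $I$, then $\Omega(k)>1/\underline v$. So $S(k+1)=n$ and $\Omega(k+2)=\Omega(k+1)-\tau(n-C)$. Likewise, if $\Omega(k+2)$ lies below $I$, then $\Omega(k+2)=\Omega(k+1)+\tau C$. This proves (a).

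At a relay step, $\Omega(k+2)-\Omega(k+1)$ equals $\tau C$ if $k$ is low, and $-\tau(n-C)$ if $k$ is high. A run of relay steps of one type therefore has length at most $L$. So $T$ relay steps contain at least three runs, and hence a low time $k$ followed by a high time. Then $\Omega(k+2)>t-\delta+\tau C\ge t+\delta$.
\end{proof}

For the rest of the section, fix $\epsilon\in(0,1/2)$ and let $C$ be an integer with $\epsilon n\le C\le(1-\epsilon)n$. Define the compact convex sets
\[
\mathcal V\triangleq\{v\in[\epsilon,1/\epsilon]^n:\tau|v|_1\le1-\epsilon\},\qquad
\mathcal V_0\triangleq\{v\in\mathcal V:Cv_i\le(1-\epsilon/2)|v|_1\text{ for all }i\}.
\]
We assume that $\mathcal V$ is nonempty, so $n\tau\le1/\epsilon$. The letters $c,K$ denote positive constants that depend only on $\epsilon$ and may change from line to line. The gain is assumed to be smaller than such a constant.

Take $\underline v=\epsilon$, so that $I\subset[-2/\epsilon,3/\epsilon]$. For frozen slopes $v\in\mathcal V$, the pair $(\Omega(k),\Omega(k+1))$ is a Markov chain. Its kernel $P_v$ sends $(\omega,\omega')$ to $(\omega',\omega'-\tau(S-C))$, where $S$ is a sum of independent Bernoulli variables with parameters $[\omega v_i]_0^1$. The state space is the finite set $\mathcal X$ of pairs in $I\cap(\Omega(0)+\tau\mathbb Z)$ at distance at most $n\tau$. It is invariant by the proof of Lemma~\ref{l:range}(a).

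Let $f_v(\omega)\triangleq\sum_i[\omega v_i]_0^1-C$. Wherever $|f_v|\le\epsilon n/2$, we have $\omega>0$ and at least $\epsilon n/2$ of the probabilities are below one, so $f_v$ has slope at least $\epsilon^2n/2$. Hence $f_v$ has a unique zero $\lambda_v\in(0,1/\epsilon)$, and
\begin{equation}\label{e:slope}
|f_v(\omega)|\ge cn|\omega-\lambda_v|\quad\text{on }I,\qquad|\lambda_v-\lambda_{v'}|\le\frac Kn|v-v'|_1.
\end{equation}
The second bound follows from the first at $\omega=\lambda_{v'}$. For $v\in\mathcal V_0$ we have $\lambda_v=C/|v|_1$ and $\lambda_vv_i\in[\epsilon^3,1-\epsilon/2]$. So there is $c_0=c_0(\epsilon)>0$ such that
\begin{equation}\label{e:unsat}
\omega v_i\in[c_0,1-c_0]\qquad\text{if }v\in\mathcal V_0\text{ and }|\omega-\lambda_v|\le c_0.
\end{equation}

The loop contains a one-step delay, and the following function accounts for it. For a state $(\omega,\omega')$ put $a=\omega-\lambda_v$ and $b=\omega'-\lambda_v$. Let $\phi(a)=\tau f_v(\lambda_v+a)$ and $\psi(a)=a-\phi(a)$, and define
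\[
V_v(a,b)\triangleq\int_0^a\phi+\tfrac12\big(b-\phi(a)\big)^2+\tfrac12\big(b-\psi(a)\big)^2.
\]
We also regard $V_v$ as a function of the state.

\begin{lemma}[Concentration of the signal]\label{l:lyap}
For $v\in\mathcal V$, we have $c(a^2+b^2)\le V_v\le K(a^2+b^2)$ and, on $\mathcal X$,
\begin{equation}\label{e:drift}
P_vV_v\le(1-cn\tau)V_v+n\tau^2/4.
\end{equation}
There is $\alpha=\alpha(\epsilon)>0$ such that $H_v\triangleq\exp(\alpha V_v/\tau)$ satisfies $P_v^kH_v\le KH_v$ for all $k$, and $\pi H_v\le K$ for every invariant law $\pi$.
\end{lemma}

\begin{proof}
Both $\phi$ and $\psi$ vanish at zero. The slopes of $\phi$ lie in $[0,1-\epsilon]$, and those of $\psi$ lie in $[\epsilon,1]$. As $\phi$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{e:coco}
\int_a^b\phi\le\phi(b)(b-a)-\tfrac12\big(\phi(b)-\phi(a)\big)^2\qquad\text{for all real }a,b.
\end{equation}
Taking $b=0$ gives $\int_0^a\phi\ge\phi(a)^2/2$. The two-sided bound follows, because $a$ and $b$ are fixed linear combinations of $\phi(a)$, $b-\phi(a)$ and $b-\psi(a)$.

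The next state is $(b,b'+\eta)$, where $b'=b-\phi(a)$ and $\eta=-\tau(S-\E S)$. Using $b'-\psi(b)=\phi(b)-\phi(a)$ and \eqref{e:coco}, we obtain
\begin{align*}
V_v(b,b')-V_v(a,b)&\le-\phi(b)\psi(a)+\tfrac12\phi(b)^2-\tfrac12\big(b-\psi(a)\big)^2\\
&=-\phi(b)\psi(b)-\tfrac12\big(\psi(b)-\psi(a)\big)^2\\
&\le-cn\tau b^2-\tfrac12\epsilon^2(b-a)^2\ \le\ -cn\tau V_v(a,b).
\end{align*}
The last line uses \eqref{e:slope} and $n\tau\le1/\epsilon$. Moreover,
\[
V_v(b,b'+\eta)=V_v(b,b')+\beta\eta+\eta^2,\qquad\beta=2b'-b,\qquad\beta^2\le KV_v(a,b).
\]
Since $\E\eta^2\le n\tau^2/4$, this proves \eqref{e:drift}.

Hoeffding's lemma gives $\E e^{s\eta}\le e^{s^2n\tau^2/8}$. Integrating over a Gaussian $s$ gives $\E e^{2\alpha\eta^2/\tau}\le(1-\alpha n\tau)^{-1/2}$. For small $\alpha$, the Cauchy--Schwarz inequality then yields
\[
P_vH_v\le H_v\exp\big(-c\alpha nV_v+\alpha^2n\beta^2/4+\alpha n\tau\big)
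\le H_v\exp\big(\alpha n\tau(1-cV_v/(2\tau))\big).
\]
Where $V_v\ge4\tau/c$, the last factor is at most $e^{-\alpha n\tau}$. Elsewhere $H_v\le K$. Thus $P_vH_v\le(1-cn\tau)H_v+Kn\tau$, which implies the remaining claims.
\end{proof}

\begin{lemma}[Mixing]\label{l:mix}
For $v\in\mathcal V_0$, the chain has a unique invariant law $\pi_v$. With $N=\lceil\exp(\tau^{-2/3})\rceil$, every function $h$ on $\mathcal X$ satisfies $|P_v^kh-\pi_vh|\le2e^{-\lfloor k/N\rfloor}\max|h|$.
\end{lemma}

\begin{proof}
We first show that $\Prob(S=s)\ge c\tau$ if $|\omega-\lambda_v|\le K\sqrt\tau$ and $s\in\{C-1,C,C+1\}$. For $n$ below any given constant, this follows from \eqref{e:unsat}. For larger $n$, put $\mu=\E S$. Then $|s-\mu|/n\le1/n+K\sqrt\tau$ is small. Tilt the Bernoulli variables by $e^{\theta S}$. For $|\theta|\le1$, the derivative of the tilted mean is the tilted variance, which is at least $cn$ by \eqref{e:unsat}. So some $|\theta|\le K|s-\mu|/n$ makes the mean equal to $s$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \cite{Darroch1964}. By Jensen's inequality,
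\[
\Prob(S=s)\ge\frac{\E e^{\theta(S-s)}}{n+1}\ge\frac{e^{-K(s-\mu)^2/n}}{n+1}\ge c\tau.
\]

Start from any state. By \eqref{e:drift} and Markov's inequality, after $\lceil\tau^{-2}\rceil$ steps both coordinates are within $K\sqrt\tau$ of $\lambda_v$ with probability at least $1/2$. Let $\omega_0$ be a lattice point nearest to $\lambda_v$. The values $S\in\{C-1,C,C+1\}$ can now move the signal to $\omega_0$, one site at a time, and hold it there. After $T'=\lceil K\tau^{-1/2}\rceil$ further steps, the chain is therefore at $(\omega_0,\omega_0)$ with probability at least $q=(c\tau)^{T'}/2$. This is a Doeblin condition. The claim follows because $(\lceil\tau^{-2}\rceil+T')\lceil1/q\rceil\le N$ for small $\tau$.
\end{proof}

For $v\in\mathcal V_0$, let $\Phi_i(v)\triangleq\pi_v\big([\omega v_i]_0^1\big)$ be the stationary share of agent $i$. The signal has zero mean increment under $\pi_v$, so $\sum_i\Phi_i(v)=C$. The effect of truncation is measured by
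\[
D(v)\triangleq\Phi(v)-Cv/|v|_1.
\]

\begin{lemma}[Effect of truncation]\label{l:bias}
On $\mathcal V_0$, the map $D$ is $e^{-c/\tau}$-Lipschitz, and $|D(v)|\le e^{-c/\tau}(\max_iv_i-\min_iv_i)$. Moreover, with $t=1/\max_iv_i$ and $\delta=\min\{\tau C,t\}/2$,
\begin{equation}\label{e:tail}
\pi_v(\omega>t+\delta)\ge e^{-K/\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_{i,v}=[\omega v_i]_0^1-\omega v_i$. Eliminating the mean of $\omega$ by means of $\sum_i\Phi_i=C$ gives
\begin{equation}\label{e:D}
D_i(v)=\pi_vh_{i,v}-\frac{v_i}{|v|_1}\sum_l\pi_vh_{l,v}.
\end{equation}
Fix $i$ and write $h_v=h_{i,v}$. This function is bounded by $K$ and vanishes for $|\omega-\lambda_v|\le c_0$. Thus $|h_v|\le Ke^{-c/\tau}H_v$ and $|\pi_vh_v|\le Ke^{-c/\tau}$.

Put $\hat h=\sum_{k\ge0}(P_v^kh_v-\pi_vh_v)$. Bound the first $N\lceil1/\tau\rceil$ terms by Lemma~\ref{l:lyap}, and the others by Lemma~\ref{l:mix}. Since $\log N=o(1/\tau)$, we obtain $|\hat h|\le e^{-c/\tau}H_v$. As $\hat h-P_v\hat h=h_v-\pi_vh_v$, for $v'\in\mathcal V_0$ we have
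\[
\pi_{v'}h_{v'}-\pi_vh_v=\pi_{v'}(h_{v'}-h_v)+\pi_{v'}(P_{v'}-P_v)\hat h.
\]

Let $v'$ be sufficiently close to $v$. Then $h_{v'}$ also vanishes for $|\omega-\lambda_v|\le c_0$, so $|h_{v'}-h_v|\le K|v'-v|_1e^{-c/\tau}H_v$. For the second term, replace the slopes one at a time, and extend $\hat h$ by zero outside $\mathcal X$. Replacing $v_l$ changes one Bernoulli parameter by at most $K|v_l'-v_l|$. Flipping that Bernoulli variable moves the next state by $\tau$, which changes $H_v$ by a factor of at most $K$. All the intermediate kernels tend to $P_v$ as $v'\to v$. Therefore
\[
|(P_{v'}-P_v)\hat h|\le K|v'-v|_1e^{-c/\tau}P_vH_v.
\]
Also $\pi_{v'}\to\pi_v$, because $\mathcal X$ is finite and $\pi_v$ is unique. Since $\pi_vH_v\le K$, it follows that
\[
\limsup_{v'\to v}\frac{|\pi_{v'}h_{v'}-\pi_vh_v|}{|v'-v|_1}\le Ke^{-c/\tau}.
\]
On the convex set $\mathcal V_0$, this pointwise bound is a Lipschitz bound. Powers of $n\le1/(\epsilon\tau)$ are absorbed by decreasing $c$, so \eqref{e:D} proves the first claim. By symmetry, $D$ vanishes at the vector in $\mathcal V_0$ whose entries all equal $|v|_1/n$. This gives the second claim.

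To prove \eqref{e:tail}, start from any state and follow relay steps up to and including the first low time that is followed by a high time. By Lemma~\ref{l:range}(b), this takes at most $T\le K/(n\tau)$ steps. They form at most one high run and then one low run. Each high step has probability at least $(\epsilon^2/2)^n$, so the high run has probability at least $e^{-K/\tau}$.

A low step at the signal $\omega$ has probability at least $\min\{1,(t-\omega)/t\}^n$. Read backwards, the values of $t-\omega$ in the low run are at least $\delta,2\delta,3\delta,\dots$, except that the value at the start of the run is only known to be at least $\delta$. Put $\beta=\delta/t\ge cn\tau$. Since $\beta^rr!\ge e^{-1/\beta}$ for every $r$, the low run has probability at least
\[
\Big(\beta\prod_{r\ge1}\min\{1,r\beta\}\Big)^n\ge e^{-2n/\beta}\ge e^{-K/\tau}.
\]
So from every state, $\omega$ exceeds $t+\delta$ within $T$ steps with probability at least $e^{-K/\tau}$. Stationarity and a union bound give \eqref{e:tail}.
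\end{proof}

\section{Allocating multiple unit-demand resources with truncated probabilities}\label{s:multi}

We return to $m$ coupled loops, whose slopes depend on the averages. The first result needs no assumption on the costs beyond those of Section~\ref{s:pre}. Let
\[
s^j\triangleq\max_iy_i^{*j}-\min_iy_i^{*j}
\]
be the spread of the optimal shares of resource $j$.

\begin{theorem}[Failure of exact optimality]\label{t:neg}
Let $y^*$ be interior, with $s^j>0$ for some $j$. Then, for all constant gains, the truncated scheme satisfies $\Prob(y(k)\to y^*)=0$.
\end{theorem}

\begin{proof}
Fix this $j$ and drop it. Let $t<t'$ be the least and the greatest of the numbers $1/v_i(y_i^*)$, and let $\delta=\min\{\tau C,t\}/2$. On the event $A=\{y(k)\to y^*\}$, the time average of $\sigma_i(k)$ tends to $y_i^{*}$ almost surely. Dividing by $v_i$, we see that the time averages of $[\Omega(k)]_0^t$ and $[\Omega(k)]_0^{t'}$ both tend to $\Omega^*$. The second quantity is never smaller than the first. It exceeds the first by at least $\min\{\delta,t'-t\}$ when $\Omega(k)>t+\delta$. Such times therefore have frequency zero on $A$.

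Choose $\rho$ so small that on $U_{2\rho}$ the slopes are bounded below by some $\underline v>0$ and satisfy $(t-\delta)v_i\le1-\delta/(2t)$. Whenever $y(k)\in U_{2\rho}$, the time $k$ is a relay step with conditional probability at least some $q>0$. Divide time into blocks of the length $T$ from Lemma~\ref{l:range}. A sufficiently late block that starts in $U_\rho$ stays in $U_{2\rho}$, so it consists of relay steps with conditional probability at least $q^T$. By Theorem~\ref{t:mart}(a), such blocks have lower frequency at least $q^T$, almost surely on $A$. By Lemma~\ref{l:range}, the times with $\Omega(k)>t+\delta$ then have positive lower frequency. Hence $\Prob(A)=0$.
\end{proof}

To describe what happens instead, we impose a quantitative form of admissibility.

\begin{assumption}\label{a:reg}
For some $\epsilon\in(0,1/2)$ and all $i,j$, the following hold.
\begin{itemize}
\item[(i)] The function $v_i^j$ extends to $[0,1]^m$ with values in $[\epsilon,1/\epsilon]$. Both $v_i^j$ and $\nabla g_i$ are $(1/\epsilon)$-Lipschitz, and $g_i$ is $\epsilon$-strongly convex.
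\item[(ii)] The capacity $C^j$ is an integer, and $\epsilon\le y_i^{*j}\le1-\epsilon$.
\item[(iii)] The gain satisfies $\tau^j\max_y\sum_iv_i^j(y_i)\le1-\epsilon$.
\end{itemize}
\end{assumption}

Condition (iii) is the range of gains proposed in \cite{Alam2018}, with a margin $\epsilon$.

\begin{theorem}[Convergence and size of the bias]\label{t:trunc}
There are $\tau_0,c,K>0$, depending only on $\epsilon$ and $m$, with the following property. Let Assumption~\ref{a:reg} hold, and let $\bar\tau\triangleq\max_j\tau^j\le\tau_0$. Then the averages of the truncated scheme converge almost surely to a deterministic point $\hat y\in\mathcal A$, and
\begin{equation}\label{e:bias}
\max_js^je^{-K/\tau^j}\le|\hat y-y^*|\le\max_js^je^{-c/\tau^j}.
\end{equation}
Almost surely, the convergence has exponent $\gamma(\rho)-K\rho\ge\epsilon^2/2$, and \eqref{e:low} holds. Here $\rho=\bar\tau^{1/5}$, and $\gamma(\rho)$ is defined by \eqref{e:gam} with $\kappa=v$.
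\end{theorem}

\begin{proof}
We apply Section~\ref{s:single} to each resource, with the slopes $v^j(y)=(v_i^j(y_i))_i\in\mathcal V$. For all $y$, put $\lambda^j(y)=\lambda_{v^j(y)}$ and $p_i^j(y)=[\lambda^j(y)v_i^j(y_i)]_0^1$. When $v^j(y)\in\mathcal V_0$, these agree with \eqref{e:p} for $\kappa=v$. Write $\av x_k=\limsup_k\frac1k\sum_{\ell<k}x_\ell$. All statements about trajectories hold almost surely.

\emph{Step 1: the signals track $\lambda$.} By Lemma~\ref{l:range}(a), the pair $X^j(k)=(\Omega^j(k),\Omega^j(k+1))$ lies in its state space after a deterministic time. So \eqref{e:Om} gives $Y^j(k)\to C^j$. The pair $X^j(k)$ is $\mathcal F_k$-measurable, and its conditional transition law is $P_{v^j(y(k))}$. Since $V_v$ is uniformly continuous in $v$, the variables $V_k=V_{v^j(y(k))}(X^j(k))$ satisfy
\[
\E(V_{k+1}\mid\mathcal F_k)\le(1-cn\tau^j)V_k+n(\tau^j)^2/4+o(1)
\]
by \eqref{e:drift}. Summing and using Theorem~\ref{t:mart}(a), we obtain
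\begin{equation}\label{e:track}
\av\big|\Omega(k)-\lambda(y(k))\big|^2\le K\bar\tau.
\end{equation}

\emph{Step 2: every agent comes close to its optimal share.} Let
\[
J_i(z)=g_i(z)-g_i(y_i^*)-\langle\Omega^*,z-y_i^*\rangle,\qquad J(y)=\sum_iJ_i(y_i).
\]
Then $J_i(z)\ge\frac\epsilon2|z-y_i^*|^2$ and $|\nabla J_i|^2\le KJ_i$. By \eqref{e:y},
\[
(k+2)J_i(y_i(k+1))-(k+1)J_i(y_i(k))=J_i+\langle\nabla J_i,\xi_i(k+1)-y_i(k)\rangle+O(1/k),
\]
where the right side is evaluated at $y_i(k)$. Therefore
\begin{equation}\label{e:ces}
\limsup_kJ_i(y_i(k))\le\av\big(J_i+\langle\nabla J_i,\sigma_i(k)-y_i(k)\rangle\big).
\end{equation}
Summing the identity over $i$ gives the same inequality for $J$.

The number $p_i^j$ minimizes $(\nabla_jg_i-\lambda^j)(x-y_i^j)+(x-y_i^j)^2/(2v_i^j)$ over $x\in[0,1]$. Compare it with $x=y_i^j+\theta(y_i^{*j}-y_i^j)$, where $\theta=\epsilon^2$, and sum over $j$. This gives
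\[
\langle\nabla g_i-\lambda,p_i-y_i\rangle\le\theta\langle\nabla g_i-\lambda,y_i^*-y_i\rangle+\tfrac12\theta\epsilon|y_i-y_i^*|^2.
\]
By strong convexity, $\langle\nabla J_i,y_i^*-y_i\rangle\le-J_i-\frac\epsilon2|y_i-y_i^*|^2$. Since $|\sigma_i-p_i|\le K|\Omega-\lambda|$, we also have $\langle\nabla J_i,\sigma_i-p_i\rangle\le\frac\theta2J_i+K|\Omega-\lambda|^2$. Together these yield
\begin{equation}\label{e:desc}
\langle\nabla J_i,\sigma_i-y_i\rangle\le-\tfrac\theta2J_i+K|\Omega-\lambda|^2
+\big\langle\lambda-\Omega^*,\,p_i-y_i-\theta(y_i^*-y_i)\big\rangle.
\end{equation}
Summed over $i$, the last term equals $(1-\theta)\langle\lambda-\Omega^*,C-Y(k)\rangle$, which tends to zero. With \eqref{e:track} and \eqref{e:ces} for $J$, we get
\[
\limsup J\le(1-\theta/2)\limsup J+Kn\bar\tau,
\]
and so $\limsup J\le Kn\bar\tau$. By \eqref{e:slope}, $|\lambda(y)-\Omega^*|\le K\sqrt{J(y)/n}$. For a single agent, the last term of \eqref{e:desc} is therefore eventually at most $K\sqrt{\bar\tau}$. Now \eqref{e:ces} gives
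\[
\limsup_k|y_i(k)-y_i^*|\le K\bar\tau^{1/4}\qquad\text{for every }i.
\]
For small $\tau_0$, all limit points thus lie in the interior of $U_\rho$. Moreover $U_\rho\subset(0,1)^{nm}$. On $U_\rho$ we have $v^j(y)\in\mathcal V_0$, because $C^jv_i^j/|v^j|_1\le y_i^{*j}+K\rho$.

\emph{Step 3: the equilibrium.} Define $F:U_\rho\to\mathcal A$ by
\[
F^j(y)=\Phi(v^j(y))=p^j(y)+D(v^j(y)).
\]
By Lemmas~\ref{l:con} and~\ref{l:bias}, the inequality of Lemma~\ref{l:con} holds for $F$, with a larger $K$. Put $\gamma'=\gamma(\rho)-K\rho$. Assumption~\ref{a:reg}(i) gives $\gamma(\rho)\ge\epsilon^2$, so $\gamma'\ge\epsilon^2/2$ for small $\tau_0$.

For small $\eta>0$, the map $z\mapsto z+\eta(F(z)-z)$ contracts distances on $U_\rho\cap\mathcal A$ by the factor $1-\eta\gamma'/2$. Consider the ball in $\mathcal A$ with center $y^*$ and radius $2\|F(y^*)-y^*\|_*/\gamma'$. By Lemma~\ref{l:bias}, this radius is at most $K\max_js^je^{-c/\tau^j}$, so the ball lies in $U_\rho$. The map sends the ball into itself. Its fixed point $\hat y$ satisfies $F(\hat y)=\hat y$ and the upper bound in \eqref{e:bias}.

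\emph{Step 4: convergence.} We check the conditions on $R(k)$ in Lemma~\ref{l:rate}. In this step, constants may depend on $n$ and the gains. Fix $(i,j)$, and write $X(k)=X^j(k)$ and $v(k)=v^j(y(k))$. By Lemma~\ref{l:mix}, the function
\[
\chi_v=(\mathrm{Id}-P_v+\mathbf 1\pi_v)^{-1}\big([\omega v_i]_0^1-\Phi_i(v)\big)
\]
is well defined for $v\in\mathcal V_0$, and it solves $\chi_v-P_v\chi_v=[\omega v_i]_0^1-\Phi_i(v)$. The finite matrix $P_v$ is Lipschitz in $v$. Both $\pi_v$ and $\chi_v$ solve nonsingular linear systems, so they are Lipschitz on the compact set $\mathcal V_0$.

For large $k$, we split $\xi_i^j(k+1)-F_i^j(y(k))$ as
\[
\Big(\xi_i^j(k+1)-\sigma_i^j(k)+\chi_{v(k)}(X(k+1))-P_{v(k)}\chi_{v(k)}(X(k))\Big)
+\Big(\chi_{v(k)}(X(k))-\chi_{v(k)}(X(k+1))\Big).
\]
The partial sums of the second bracket telescope up to $O(\log k)$. Define the first bracket to be zero unless $y(k)\in U_\rho$ and $X(k)\in\mathcal X$. It is then a bounded martingale difference. So $R(k)=O(k\varrho_k)$, and $y(k)\to\hat y$ with exponent $\gamma'$.

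Given $\mathcal F_k$, the first bracket is $\xi_i^j(k+1)$ plus a function of $S^j(k+1)$. Its conditional variance is therefore at least
\[
\Prob\big(S^j(k+1)=1\mid\mathcal F_k\big)\operatorname{Var}\big(\xi_i^j(k+1)\mid\mathcal F_k,\,S^j(k+1)=1\big).
\]
We have $n\ge2$, since $1\le C^j\le n-1$. By \eqref{e:unsat}, this expression is bounded away from zero whenever $|\Omega^j(k)-\lambda^j(y(k))|\le c_0$. By \eqref{e:track}, such times have lower frequency at least $1-K\bar\tau>0$. Theorem~\ref{t:mart}(b) and Lemma~\ref{l:rate} now give \eqref{e:low}.

\emph{Step 5: the lower bound on the bias.} Fix $j$ and put $v=v^j(\hat y)$. Dividing $\hat y_i^j=\Phi_i(v)$ by $v_i$ gives
\begin{equation}\label{e:price}
\nabla_jg_i(\hat y_i)=\pi_v\big([\omega]_0^{1/v_i}\big).
\end{equation}
Let $t\le t'$ be the extreme values of $1/v_i$, and let $\Delta=|\hat y-y^*|$. Every left side of \eqref{e:price} is within $K\Delta$ of $\Omega^{*j}$. Subtract the equations of the two extreme agents. Using \eqref{e:tail}, $\delta\ge c\tau^j$ and $t'\le1/\epsilon$, we obtain
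\[
K\Delta\ge\min\{t'-t,\delta\}\,\pi_v(\omega>t+\delta)\ge(t'-t)e^{-K/\tau^j}.
\]
Since $1/v_i^j(y_i^*)=\Omega^{*j}/y_i^{*j}$ and $\Omega^{*j}\ge\epsilon^2$, we also have $t'-t\ge\epsilon^2s^j-K\Delta$. The two inequalities give $\Delta\ge s^je^{-K/\tau^j}$, with a larger $K$.
\end{proof}

\begin{remark}[Large populations]
Assumption~\ref{a:reg} forces $\bar\tau\le1/(\epsilon n)$. For $n\ge1/(\epsilon\tau_0)$, the theorem therefore covers every gain allowed by (iii). For gains of order $1/n$ and spreads of order one, the bias is $e^{-\Theta(n)}$. For example, let $g_i(z)=\frac12\sum_jq_i^j(z^j)^2$ with $q_i^j\in[1,2]$, and let $C^j=n/4$ be an integer. Then (i) and (ii) hold with $\epsilon=1/8$, and $\gamma(\rho)=1$. For sufficiently small gains satisfying (iii), the exact order of convergence is thus $\varrho_k$.
\end{remark}

\begin{remark}[Optimality]
Equation \eqref{e:price} explains the difference between the two schemes. Under truncation, each agent cuts the signal off at its own level $1/v_i$. The agents therefore face different mean prices, and their marginal costs do not agree. With a common cap, they all face the same mean price.
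\end{remark}

\section{Application to electric vehicle charging}

We apply the results to the charging problem of \cite{Alam2018}. It has $n=1200$ cars in four classes of $300$, and two types of charger with capacities $C^1=400$ and $C^2=500$. The costs are separable. With $a=2.9$, $b=8.51$ and individual parameters $f_1\in[1,1.5]$ and $f_2\in[1,2]$, the marginal costs at an allocation $z$ are as follows.
\begin{center}
\begin{tabular}{c|cc}
Class&$\nabla_1g_i/a$&$\nabla_2g_i/b$\\\hline
1&$1+2f_1z$&$1+4f_2z^3$\\
2&$1+2f_1z^3$&$1+2f_2z$\\
3&$1+\frac43f_1z^3+6f_1z^5$&$1+4f_2z^3$\\
4&$1+2f_1z$&$1+6f_2z^5$
\end{tabular}
\end{center}
These costs are not admissible, because the marginal costs at zero are positive.

Choose the caps $B^1=2a$ and $B^2=2b$. Every entry of the table is at least $2z$ on $[0,1]$, so \eqref{e:orig} holds. The cars thus keep their nominal rule and their initialization. If $\Omega^{*1}\ge2a$, then \eqref{e:kkt} would give every car a share of at least $1/3$, and strictly more in class 2. The total would exceed $400$. If $\Omega^{*2}\ge2b$, the shares would be at least $1/4$ in class 2 and $1/2$ in the other classes, for a total of at least $525$. So $\Omega^{*j}<B^j$ for both chargers. By Theorem~\ref{t:cap}, capping the broadcast at $(5.8,\,17.02)$ is enough to make the averages converge almost surely to the optimum, for all gains and all values of the individual parameters.

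The optimum is interior, since the table entries equal $1$ at $z=0$ and are at least $3$ at $z=1$. The shares of the first charger are unequal, since classes 1 and 2 have different marginal costs at $z=1/3$. By Theorem~\ref{t:neg}, the truncated scheme converges to this optimum with probability zero. Theorem~\ref{t:trunc} does not cover these particular costs, but it shows how such a bias can be too small to appear in a simulation.

\section{Conclusion}

We have extended the convergence theorem of \cite{Alam2018} from constant signals to the closed loop. With sufficiently high caps and the response \eqref{e:cap}, the limit is exactly optimal for all constant gains, and admissibility is not needed. With truncation by the agents, the averages almost surely fail to converge to an interior optimum with unequal shares. Under Assumption~\ref{a:reg} and for small gains, they converge instead to a point exponentially close to it.

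We have not determined whether the truncated scheme converges for large gains, or for costs outside Assumption~\ref{a:reg}. The exact constant in the exponent of \eqref{e:bias} also remains open, as does the exact rate of either scheme when the exponent is at most $1/2$.

\begin{thebibliography}{99}
\bibitem{Alam2018} S. E. Alam, R. Shorten, F. Wirth, and J. Y. Yu, ``On the control of agents coupled through shared unit-demand resources,'' arXiv:1803.10386, 2018.
\bibitem{Griggs2016} W. M. Griggs, J. Y. Yu, F. R. Wirth, F. H\"ausler, and R. Shorten, ``On the design of campus parking systems with QoS guarantees,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 17, no. 5, pp. 1428--1437, 2016.
\bibitem{Alam2020} S. E. Alam, R. Shorten, F. Wirth, and J. Y. Yu, ``Distributed algorithms for Internet-of-Things-enabled prosumer markets: A control theoretic perspective,'' in \emph{Analytics for the Sharing Economy}. Springer, 2020, pp. 125--149. arXiv:1812.07636.
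\bibitem{Alam2022} S. E. Alam and D. Shukla, ``Optimal regulation of prosumers and consumers in smart energy communities,'' in \emph{IEEE Int. Smart Cities Conf.}, 2022. arXiv:2206.12679.
\bibitem{Alam2023} S. E. Alam and D. Shukla, ``Communication-efficient allocation of multiple indivisible resources in a federated multi-agent system,'' in \emph{IEEE Conf. Decision and Control}, 2023.
\bibitem{Wirth2019} F. R. Wirth, S. St\"udli, J. Y. Yu, M. Corless, and R. Shorten, ``Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and optimisation,'' \emph{J. ACM}, vol. 66, no. 4, 2019.
\bibitem{Fioravanti2019} A. R. Fioravanti, J. Mare\v{c}ek, R. N. Shorten, M. Souza, and F. R. Wirth, ``On the ergodic control of ensembles,'' \emph{Automatica}, vol. 108, 2019. arXiv:1807.03256.
\bibitem{Zangwill1967} W. I. Zangwill, ``Non-linear programming via penalty functions,'' \emph{Management Sci.}, vol. 13, pp. 344--358, 1967.
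\bibitem{Benaim2005} M. Bena\"im, J. Hofbauer, and S. Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol. 44, pp. 328--348, 2005.
\bibitem{Stolyar2005} A. L. Stolyar, ``Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm,'' \emph{Queueing Syst.}, vol. 50, pp. 401--457, 2005.
\bibitem{Pemantle2007} R. Pemantle, ``A survey of random processes with reinforcement,'' \emph{Probab. Surveys}, vol. 4, pp. 1--79, 2007.
\bibitem{Benveniste1990} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Schweitzer1968} P. J. Schweitzer, ``Perturbation theory and finite Markov chains,'' \emph{J. Appl. Probab.}, vol. 5, pp. 401--413, 1968.
\bibitem{Zames1968} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, pp. 89--108, 1968.
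\bibitem{Lessard2016} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, pp. 57--95, 2016.
\bibitem{Williams1991} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{Stout1970} W. F. Stout, ``A martingale analogue of Kolmogorov's law of the iterated logarithm,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 15, pp. 279--290, 1970.
\bibitem{Darroch1964} J. N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 35, pp. 1317--1321, 1964.
\end{thebibliography}

\end{document}
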